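# Distributional Policy Evaluation: Sharp Worst-Case Limits of Learned State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Entropy (Max-Ent) policy evaluation can learn a state aggregation from the returns it is fitting. We determine how much this can improve, in worst-case KL divergence, on keeping all states separate. We assume that the true distribution is exactly a Max-Ent model with bounded multipliers and $M$ unknown blocks among $S$ states, and that $N$ i.i.d. returns are observed. We let $S$ and $N/(S\log S)$ tend to infinity, and then let $M$ grow. The best learner removes only a fraction $(2+o(1))\log M/M^2$ of the error of the tabular estimator. A learner that outputs an aggregation needs $(\pi/4+o(1))M^2/\log M$ blocks merely to match that estimator, and with $M$ blocks it is at least 20% worse. Some learners, including Progressive Factorization, choose a partition and fit its Max-Ent model on the same sample. For this class, the best gain is $e^{-\Theta(M^2)}$ and the break-even size is $e^{\Theta(M^2)}$ blocks. We also show that the least Fisher information of a mixture of $M$ unit-variance Gaussians is $(2+o(1))\log M/M^2$, which gives the sharp constant in a recent bound of Barletta and Dytso.

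## 1 Introduction

Distributional Reinforcement Learning estimates the whole law of the return [Bellemare et al., 2023]. This takes many samples per state, so it is natural to pool states that behave alike. Zamboni, Metelli and Restelli [2023] treat the joint law of state and return as a Max-Ent density with state-aggregation features. Their algorithm, *D-Max-Ent Progressive Factorization*, refines the aggregation as long as a proxy for a KL generalization bound improves.

They compare the algorithm with two baselines: an *oracle factorization*, which knows the true blocks, and the *full factorization*, or tabular estimator, which keeps every state separate. When $S\gg M$, the oracle has a vanishing fraction of the tabular error. A sharper bound or a better search might be expected to close part of this gap. This leads to a first question:

> Q1: *How much of the oracle's advantage can a learner guarantee, and how large a representation does it need?*

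Section 3 answers Q1 with exact leading constants. Progressive Factorization has a further feature: it selects its partition and matches moments on the same data. Hence a second question:

> Q2: *How far can the method be improved by changing only the rule that selects the partition?*

Section 4 answers Q2 up to constants in the exponent. The table collects both answers.

| Estimator | Best worst-case error (tabular $=1$) | Blocks needed to reach 1 |
|---|---|---|
| Oracle factorization | $0$ | at most $M$ |
| Any learner | $1-(2+o(1))\dfrac{\log M}{M^2}$ | $\left(\dfrac\pi4+o(1)\right)\dfrac{M^2}{\log M}$ |
| Max-Ent fit on a partition chosen from the same data | $1-e^{-\Theta(M^2)}$ | $e^{\Theta(M^2)}$ |

These are worst-case statements about a correctly specified model with no side information on the partition. The limits $S\to\infty$ and $N/(S\log S)\to\infty$ are taken before $M\to\infty$. The hard instances have blocks that differ at the scale of the sampling noise. Section 5 works out one such instance, and the appendices contain the remaining proofs.

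## 2 Preliminaries

### 2.1 Max-Ent Models with State Aggregation

Fix a policy. States are $s\in[S]$ and returns are $g\in[-1,1]$. An aggregation $\{S_j\}$ has features $g\,\mathbb 1[s\in S_j]$. Its Max-Ent models are the densities

$$\eta_\lambda(s,g)=\frac{e^{\lambda_sg}}{2S\,z(\lambda)},\qquad z(\lambda)=\frac1S\sum_s w(\lambda_s),\qquad w(t)=\frac{\sinh t}{t},$$

with $\lambda\in\mathbb R^S$ constant on blocks. Fix $B>0$, and let $\Lambda_M$ be the set of $\lambda\in[-B,B]^S$ with at most $M$ distinct coordinates. The learner sees $N$ i.i.d. pairs $(s_i,g_i)$ from $\eta_\lambda$, for an unknown $\lambda\in\Lambda_M$.

Each $\eta_\lambda$ arises from a one-step Block MDP. The start state $s$ has probability proportional to $w(\lambda_s)$, the reward has density proportional to $e^{\lambda_sg}$, and the episode then ends. A trajectory contains only the pair $(s,g)$, so our lower bounds also apply to temporal-difference and model-based methods.

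Put $n=N/S$ and

$$X_s=\frac1n\sum_{i:s_i=s}g_i,\qquad m_s(\lambda)=\mathbb EX_s=\frac{w'(\lambda_s)}{z(\lambda)}.$$

Given a partition, $\bar x$ denotes the vector $x$ averaged over each block. The *Max-Ent fit* on the partition is $\eta_{\hat\lambda}$, where $\hat\lambda$ is block-constant and $m(\hat\lambda)=\bar X$. This is Algorithm 1 of Zamboni et al.

### 2.2 Learners and Their Error

Throughout, $N=N(S)$ is a sequence with $n/\log S\to\infty$ as $S\to\infty$. We normalize the error as

$$\operatorname{Err}(\hat\eta)=\frac{2N}{S}\,KL(\eta_\lambda\|\hat\eta).$$

**Lemma 1** (Baselines). *Uniformly over $\Lambda_M$, the error of the full factorization tends to 1 in probability, and that of the oracle factorization tends to 0.*

**Definition 1.** A *$K$-block learner* outputs any density $\hat\eta$ with at most $K$ distinct conditional return laws $\hat\eta(\cdot\mid s)$. A *$K$-block moment-matching learner* chooses a partition with at most $K$ blocks, by any rule, and outputs its Max-Ent fit on the full sample. Both may be randomized and may know $M$ and $B$. The value $K=\infty$ imposes no limit on the number of blocks.

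Let $\rho(M,K)$ be the infimum of the numbers $r$ for which some sequence of $K$-block learners satisfies

$$\sup_{\lambda\in\Lambda_M}\mathbb P_\lambda(\operatorname{Err}>r)\to0\qquad(S\to\infty).$$

Define $\rho_{\rm mm}(M,K)$ in the same way for moment-matching learners. Both quantities are nonincreasing in $K$.

### 2.3 Gaussian Mixtures

Let $\varphi$ be the standard normal density, and let $\mathcal P_M$ be the set of laws on $\mathbb R$ with at most $M$ atoms. For $\nu\in\mathcal P_M$, take independent $\Theta\sim\nu$ and $Z\sim\varphi$, and put $U=\Theta+Z$. Define

$$f=\nu*\varphi,\qquad \varsigma=f'/f,\qquad I(\nu)=\int f'^2/f,\qquad \delta(y)=\mathbb E[\Theta\mid U=y].$$

We use the classical identities of Tweedie and Brown [Brown, 1971; Efron, 2011]:

$$\delta(y)=y+\varsigma(y),\qquad \delta'(y)=\operatorname{Var}(\Theta\mid U=y),\qquad \mathbb E(\Theta-\delta(U))^2=1-I(\nu).$$

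Since $\varsigma(U)=-\mathbb E[Z\mid U]$, Jensen's and Hölder's inequalities give, for every Borel set $A$,

$$\int_Af'^2/f\le\mathbb E[Z^2;U\in A]\le C\,\mathbb P(U\in A)^{0.9}.\tag{1}$$

Let $D_K(\nu)=\inf_{|\mathcal C|\le K}\mathbb E\operatorname{dist}(\delta(U),\mathcal C)^2$, with $D_\infty=0$. By orthogonality, the least mean squared error of a $K$-valued estimator of $\Theta$ is

$$r_K(\nu)=1-I(\nu)+D_K(\nu).$$

We write $r(M,K)=\sup_{\nu\in\mathcal P_M}r_K(\nu)$.

## 3 Learning the Aggregation: Exact Worst-Case Limits

This section answers Q1. Call $\psi$ *admissible* if $\psi\in H_0^1(0,1)$, $\psi\ge0$ and $\int\psi^2=1$. For $\kappa\in(0,\infty]$, define

$$\Gamma(\kappa)=\inf_{\psi\text{ admissible}}\left\{\frac2{\pi^2}\int_0^1\psi'^2-\frac{\pi^2}{6\kappa^2}\Big(\int_0^1\psi^{2/3}\Big)^3\right\}.$$

### 3.1 Minimax Error

**Theorem 1** (Gain from a learned representation). *Let $M\to\infty$ and $K\log M/M^2\to\kappa\in(0,\infty]$, where $K=\infty$ is allowed. Then*

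$$\rho(M,K)=1-\big(\Gamma(\kappa)+o(1)\big)\frac{\log M}{M^2}.$$

*Moreover, $\Gamma(\infty)=2$, and $\Gamma(\kappa)$ has the sign of $\kappa-\pi/4$. Hence the smallest $K$ with $\rho(M,K)\le1$ is*

$$\Big(\frac\pi4+o(1)\Big)\frac{M^2}{\log M}.$$

The theorem follows from a statistical reduction and an extremal result on Gaussian mixtures.

**Proposition 1** (Reduction). *For all $M$ and all $K\le\infty$, we have $\rho(M,K)\ge r(M,K)$. For finite $K$, we have $\rho(M,K+M)\le r(M,K)$.*

**Theorem 2** (Extremal mixtures). *In the limit of Theorem 1,*

$$\frac{M^2}{\log M}\inf_{\nu\in\mathcal P_M}\big(I(\nu)-D_K(\nu)\big)\to\Gamma(\kappa).$$

*In particular, $\inf_{\nu\in\mathcal P_M}I(\nu)=(2+o(1))\log M/M^2$.*

*Proof of Theorem 1.* For finite $K$, Proposition 1 places $\rho(M,K)$ between $r(M,K)$ and $r(M,K-M)$. For $K=\infty$, it places $\rho(M,K)$ between $r(M,\infty)$ and $r(M,M^3)$. In each case, Theorem 2 gives the two bounds the same expansion. Lemma 7 in Appendix B gives the stated values and signs of $\Gamma$. ∎

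### 3.2 Proof Sketch

After rescaling, each state supplies one observation $\theta_s+Z_s$, where $\theta$ takes at most $M$ values. Shrinking the observations gains $I(\nu)$, and rounding them to $K$ values costs $D_K(\nu)$. The hardest mixture is therefore both smooth and wide.

A lattice of atoms with spacing $h$ leaves a ripple of relative size about $e^{-2\pi^2/h^2}$ in the mixture. This ripple must be at most about $1/M$, which limits the width to

$$L=\frac{\sqrt2\,\pi M}{\sqrt{\log M}}.\tag{2}$$

The main step shows, with a band-limited test function, that irregular atoms cannot cover a larger set. At this width, the gain has order $L^{-2}$ and the cost has order $L^2/K^2$. They balance when $K$ has order $L^2$, and a sharp Sobolev inequality gives the constant.

## 4 Selecting the Partition and Matching Moments

This section answers Q2. Progressive Factorization is a moment-matching learner for every choice of its penalty, splitting rule and stopping rule.

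**Theorem 3** (Limits of moment matching). *For all sufficiently large $M$ and all $K\le\infty$,*

$$\rho_{\rm mm}(M,K)\ge1+\frac1{32K^2}-e^{-M^2/70}.$$

*Conversely, there is $C=C(B)$ such that $\rho_{\rm mm}(M,K)\le1-e^{-CM^2}$ whenever $K\ge e^{CM^2}$. Thus the smallest $K$ with $\rho_{\rm mm}(M,K)\le1$ is $e^{\Theta(M^2)}$.*

When states are grouped by their observed returns, averaging within a group retains the noise that determined the grouping. Such averaging helps only if the score $\varsigma$ has slope below $-1/2$ somewhere. A discrete Gaussian prior confines these slopes to a region of probability $e^{-\Omega(M^2)}$. Conversely, every $M$-atom prior has a region of steep slope with probability at least $e^{-O(M^2)}$. Appendix C gives the proof.

Comparing Theorems 1 and 3 shows that the fitting step matters. Allowing the block multipliers to be shrunk reduces the break-even size from exponential to almost quadratic.

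## 5 An Illustrative Example

Using the correct number of blocks can be worse than using no aggregation at all.

**Proposition 2.** *For all sufficiently large $M$, $\rho(M,M)\ge1.2$.*

*Proof.* Let $\nu$ be uniform on $\{2,4,\dots,2M\}$. On $[\sqrt M,2M-\sqrt M]$, Poisson summation shows that $2Mf$ approaches

$$t(y)=1+2\sum_{j\ge1}e^{-\pi^2j^2/2}\cos(\pi jy)$$

uniformly, together with its first two derivatives. We have $|t-1|<0.015$, $|t'|<0.046$ and $|t''|<0.142$. On this interval, for large $M$, it follows that $\varsigma^2<0.0022$ and $\delta'>0.85$.

The complement of the interval has probability $o(1)$, so (1) gives $I(\nu)\le0.0022+o(1)$. Apart from a part of mass $o(1)$, the law of $\delta(U)$ has density at most $0.6/M$. Every $M$-point set $\mathcal C$ therefore satisfies $\mathbb P(\operatorname{dist}(\delta(U),\mathcal C)\le x)\le1.2x+o(1)$. Consequently,

$$D_M(\nu)\ge\int_0^{1/1.2}2x(1-1.2x)\,dx-o(1)\ge0.231-o(1).$$

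Proposition 1 completes the proof. ∎

## 6 Discussion

### 6.1 Related Works

**State aggregation.** The model, the baselines and the moment-matching scheme come from Zamboni et al. [2023], who give upper bounds. Our proofs do not use those bounds. Du et al. [2019] and Jedra et al. [2023] study the recovery of latent states in Block MDPs under separation or identifiability conditions. We assume no separation. The cost of unknown labels is also familiar from block-model estimation [Gao et al., 2015]. Here the learned and tabular estimators have the same rate, so their comparison depends on the constants.

**Gaussian mixtures.** The closest mathematical result is due to Barletta and Dytso [2026]. They prove the nonasymptotic bound $I(\nu)\ge\log M/(\pi^2M^2)$ on $\mathcal P_M$, as well as a stronger form involving Rényi entropy. Theorem 2 identifies the optimal asymptotic constant, $2$ in place of $1/\pi^2$, and includes the cost of quantization. The Dirichlet energy in $\Gamma$ is the one in Bickel's [1981] analysis of a bounded normal mean. Ma et al. [2024] determine, up to constants, how many atoms are needed to approximate Gaussian mixtures. Our test function belongs to a classical family for band-limited extremal problems [Logan, 1983].

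**Empirical Bayes and quantization.** Our upper bounds follow the compound-decision principle [Robbins, 1951; Jiang and Zhang, 2009]. The decomposition of $r_K$ goes back to Wolf and Ziv [1970]. Zhu and Lafferty [2014] study quantized minimax estimation over Euclidean balls under a bit budget, whereas we constrain the number of distinct values of both the truth and the estimate. The effect behind Theorem 3 is a form of selection bias [Efron, 2011].

### 6.2 Conclusions and Future Works

In the regime studied here, the existence of a small exact aggregation guarantees little improvement over tabular evaluation. A substantial guarantee needs more information, such as separation between blocks or a restricted family of partitions. Our results leave open the optimal constants in the exponents of Theorem 3, and the case where $M$ grows with $S$.

## A Reduction to a Gaussian Problem

For vectors in $\mathbb R^S$, write $\langle x,y\rangle=S^{-1}\sum_sx_sy_s$ and $\|x\|^2=\langle x,x\rangle$. Functions and products act coordinatewise. The empirical law of the coordinates is $\operatorname{emp}(x)$, and $W_p$ is the Wasserstein distance. In this appendix $M$ and $K$ are fixed, $S\to\infty$, and estimates are uniform over $\Lambda_M$.

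Put $z=z(\lambda)$, $m=m(\lambda)$, $v_s=\sqrt{w''(\lambda_s)/z}$ and $\chi=(w')^{-1}$. The function $\chi$ is smooth on $\mathbb R$. The numbers $z$ and $v_s$ lie between positive constants depending only on $B$.

### Initial Step: Local Expansions

**Lemma 2.**

*(a) We have $\|X-m\|_\infty=O_P(\sqrt{\log S/n})$. The sample can be coupled with i.i.d. standard normals $Z_s$ so that $\|\sqrt n(X-m)-vZ\|=o_P(1)$.*

*(b) If $\|u\|_\infty=o_P(1)$, then*
$$\operatorname{Err}(\eta_{\lambda+u})=(1+o_P(1))\,n\big(\|vu\|^2-\langle m,u\rangle^2\big).$$

*(c) If a possibly data-dependent partition satisfies $\|X-\bar X\|=O_P(n^{-1/2})$, its fit is $\hat\lambda=\chi(\zeta\bar X)$ with $\zeta=z+o_P(n^{-1/2})$.*

*Proof.* (a) The first claim follows from Bernstein's inequality and a union bound. For the second, replace $N$ by an independent Poisson variable $N'$ of mean $N$, obtaining $X'$. Then

$$n\,\mathbb E\|X-X'\|^2\le\frac1N\Big(\mathbb E|N'-N|+\frac CS\,\mathbb E|N'-N|^2\Big)\to0.$$

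The coordinates $X'_s$ are independent, with means $m_s$ and variances $v_s^2/n$. Once standardized, they have bounded fourth moments and obey the central limit theorem uniformly. They therefore converge uniformly in $W_2$. Couple each coordinate separately.

(b) By Taylor's theorem, the KL divergence equals $\frac12\operatorname{Var}_{\eta_\xi}(u_sg)$ for some $\xi$ between $\lambda$ and $\lambda+u$. Since $\eta_\xi/\eta_\lambda\to1$ uniformly, this variance is $1+o_P(1)$ times the variance under $\eta_\lambda$. The latter equals $\|vu\|^2-\langle m,u\rangle^2$.

(c) Define

$$F_x(\zeta)=\frac1{S\zeta}\sum_sw(\chi(\zeta x_s)).$$

If $F_{\bar X}(\zeta)=1$, then $\chi(\zeta\bar X)$ is the fit. The derivative $F_x'(\zeta)$ is the average of $\zeta^{-2}(w'^2/w''-w)$ over the points $\chi(\zeta x_s)$. By the strict Cauchy–Schwarz inequality $w'^2<ww''$, it is negative and bounded away from zero when $\|x\|_\infty$ is bounded and $\zeta$ is near $z$.

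We have $F_m(z)=1$. Expanding around $m$ gives $F_X(z)-1=O_P(N^{-1/2}+n^{-1})$, since the linear term is an average of $N$ bounded, centered i.i.d. variables. Expanding around $\bar X$ gives $F_X(z)-F_{\bar X}(z)=O(\|X-\bar X\|^2)$, since the linear term vanishes on each block. Thus $F_{\bar X}(z)-1=o_P(n^{-1/2})$, and the claim follows. ∎

*Proof of Lemma 1.* By (c), the full factorization is $\tilde\lambda=\chi(\tilde zX)$ with $\tilde z=z+o_P(n^{-1/2})$. Since $\lambda=\chi(zm)$ and $z\chi'(zm_s)=v_s^{-2}$, part (a) gives

$$\|\tilde\lambda-\lambda\|_\infty=O_P\big(\sqrt{\log S/n}\big),\qquad\|\sqrt n\,v(\tilde\lambda-\lambda)-Z\|=o_P(1).\tag{3}$$

By (b), the error is $\|Z\|^2-\langle m/v,Z\rangle^2+o_P(1)$, which tends to 1.

On the true partition, $\mathbb E\|\bar X-m\|^2=O(M/N)$ and $\|\bar X-m\|_\infty\le\|X-m\|_\infty$. Parts (c) and (b) then show that the error tends to 0. ∎

### Intermediate Step: The Lower Bound

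Fix $\nu\in\mathcal P_M$, supported in $[-a,a]$, and put $\sigma^2=w''(0)=1/3$. Draw the $\theta_s$ independently from $\nu$, and set

$$\lambda=\frac{\theta}{\sigma\sqrt n},\qquad Y=\frac{\sqrt n\,X}{\sigma}.\tag{4}$$

For large $S$, we have $\lambda\in\Lambda_M$. Lemma 2(a) gives $\|Y-\theta-Z\|=o_P(1)$, where the pairs $(\theta_s,Z_s)$ are i.i.d. with law $\nu\otimes\varphi$.

**Lemma 3.** *Under (4), every estimator $t\in\mathbb R^S$ with $\|t\|=O_P(1)$ satisfies*

$$\|\theta-t\|^2=1-I(\nu)+\|\delta(Y)-t\|^2+o_P(1).$$

*Proof.* We remove the normalizer with a standard auxiliary variable. Given $\lambda$, let $\tau$ be independent of the sample and Gamma distributed, with shape $N$ and rate $Sz(\lambda)$. The joint likelihood of the sample and $\tau$ is proportional to

$$\prod_s\exp\big(\theta_sY_s-\tau w(\lambda_s)\big).$$

Thus the $\theta_s$ are independent given the sample and $\tau$.

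Since $\tau/n\to1$ in probability, $\tau(w(\lambda_s)-1)=\theta_s^2/2+o_P(1)$, uniformly over the atoms of $\nu$. The posterior mean $b$ therefore satisfies $\|b-\delta(Y)\|_\infty=o_P(1)$.

Conditionally on the sample, $\tau$ and the learner's randomness, $\langle\theta-b,b-t\rangle$ has mean zero and variance at most $4a^2\|b-t\|^2/S$. Hence this cross term is $o_P(1)$. Finally, $\delta$ is Lipschitz, so the law of large numbers gives $\|\theta-b\|^2\to1-I(\nu)$. ∎

*Proof of the lower bound in Proposition 1.* Take a $K$-block learner. Let $\hat\theta_s$ be $\sqrt n/\sigma$ times the mean of $\hat\eta(\cdot\mid s)$, and let $t$ be $\hat\theta$ clipped to $[-a,a]$. The vector $t$ takes at most $K$ values.

The quantity $\sqrt{D_K(\nu)}$ is the $W_2$ distance from the law of $\delta(U)$ to $\mathcal P_K$. Also, $\operatorname{emp}(\delta(Y))$ converges to that law in $W_2$. Lemma 3 therefore gives

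$$\|\theta-t\|^2\ge r_K(\nu)-o_P(1).\tag{5}$$

Let $d_s$ be the true start probabilities, so that $Sd_s\to1$ uniformly. By the chain rule, replacing $\hat\eta$ by $\eta'(s,g)=d_s\hat\eta(g\mid s)$ does not increase the KL divergence. Put $u=\theta-t$ and $h(s,g)=u_sg/(\sigma\sqrt n)$. Since $\|h\|_\infty\to0$, the Donsker–Varadhan inequality gives

$$KL(\eta_\lambda\|\eta')\ge\mathbb E_{\eta_\lambda}h-\mathbb E_{\eta'}h-\tfrac{1+o(1)}2\,\mathbb E_{\eta'}h^2.$$

The true conditional mean at $s$ is $\sigma(\theta_s+o(1))/\sqrt n$, and clipping gives $u_s(\theta_s-\hat\theta_s)\ge u_s^2$. Hence

$$n(\mathbb E_{\eta_\lambda}h-\mathbb E_{\eta'}h)\ge\|u\|^2-o(1).$$

Fix $r<r_K(\nu)$. On the event $\operatorname{Err}\le r$, Pinsker's inequality and the boundedness of $nh^2$ give

$$n\mathbb E_{\eta'}h^2=n\mathbb E_{\eta_\lambda}h^2+o(1)=\|u\|^2+o(1).$$

On this event, therefore, $\operatorname{Err}\ge\|u\|^2-o(1)$. By (5), the event has probability tending to zero under the prior. Thus $\rho(M,K)\ge r_K(\nu)$. ∎

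### Final Step: The Upper Bound

Now let $\lambda\in\Lambda_M$ be arbitrary. Define the data-dependent increasing bijection

$$T(x)=\sqrt{n/\tilde z}\int_0^x\sqrt{w''(y)}\,dy,$$

and, in this step, put $\theta=T(\lambda)$ and $Y=T(\tilde\lambda)$. The learner knows $T$ and $Y$. By (3),

$$\|Y-\theta-Z\|=o_P(1),\qquad\|Y-\theta\|_\infty=O_P(\sqrt{\log S}).$$

Lemma 2(b) shows that

$$\operatorname{Err}\big(\eta_{T^{-1}(t)}\big)\le(1+o_P(1))\|t-\theta\|^2\quad\text{whenever }\|t-\theta\|_\infty=o_P(\sqrt n).\tag{6}$$

Put $\Delta=(n\log S)^{1/4}$. Choose $\hat\nu\in\mathcal P_M$ to minimize $W_2(\operatorname{emp}(Y),\hat\nu*\varphi)$ within $1/S$, subject to

$$\max_s\operatorname{dist}(Y_s,\operatorname{supp}\hat\nu)<\Delta.\tag{7}$$

Rational atoms and weights suffice, so the choices below can be made measurable. With probability tending to one, $\operatorname{emp}(\theta)$ satisfies (7). If no prior satisfies it, the learner returns the fit on a single block.

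**Lemma 4.** *Let $q$ be a data-dependent function that is 1-Lipschitz on each of a bounded number of intervals partitioning $\mathbb R$. Suppose that $|q(y)-y|\le R+\operatorname{dist}(y,\operatorname{supp}\hat\nu)$ for a constant $R$. Then $W_2(\operatorname{emp}(Y),\hat\nu*\varphi)=o_P(1)$, and*

$$\|\theta-q(Y)\|^2\le\mathbb E_{\hat\nu}(\Theta-q(U))^2+o_P(1).$$

*Proof.* Let $\nu=\operatorname{emp}(\theta)$. Let $\epsilon_j$ be the expected squared $W_2$ distance between $\varphi$ and the empirical law of $j$ standard normals. This sequence is bounded and tends to zero.

On each level set of $\lambda$, couple the empirical law of the $Z_s$ with $\varphi$. The total expected cost is at most $M\max_{j\le S}j\epsilon_j/S$, which tends to zero. Thus $\operatorname{emp}(\theta,Y)$ is within $o_P(1)$ in $W_2$ of the law of $(\Theta,U)$ under $\nu$. This proves the first claim and gives $W_1(\nu*\varphi,\hat\nu*\varphi)=o_P(1)$.

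Given $\epsilon>0$, choose a Schwartz probability density $p$ with compactly supported Fourier transform and $\int|x|p\le\epsilon$. Then $p=p_1*\varphi$ for some $p_1\in L^1$. Since $W_1$ is the $L^1$ distance between distribution functions,

$$W_1(\nu,\hat\nu)\le2\epsilon+\|p_1\|_1W_1(\nu*\varphi,\hat\nu*\varphi).$$

Hence $W_1(\nu,\hat\nu)=o_P(1)$. We can therefore couple $\operatorname{emp}(\theta,Y)$ with the law of $(\Theta,U)$ under $\hat\nu$ at $L^1$ cost $o_P(1)$.

The density of $U$ is at most 1. So the coupled observations lie in the same interval of $q$ with probability $1-o_P(1)$. This proves the second claim for the loss truncated at any fixed level.

To remove the truncation, use

$$|\theta_s-q(Y_s)|\le|\theta_s-Y_s|+R+\operatorname{dist}(Y_s,\operatorname{supp}\hat\nu).$$

In the $W_2$ couplings above, the first and last terms are each bounded by the modulus of a standard normal plus a term that is $o_P(1)$ in $L^2$. This gives the required uniform integrability. ∎

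*Proof of the upper bound in Proposition 1.* Fix $\epsilon>0$. Round the posterior mean for $\hat\nu$ to a nearly optimal $K$-point set. This gives a monotone $K$-valued rule $q_0$ whose risk under $\hat\nu$ is at most $r(M,K)+\epsilon$.

Wherever $|q_0(y)-y|>R$, replace $q_0(y)$ by the atom of $\hat\nu$ nearest to $y$. The resulting rule $q$ takes at most $K+M$ values and satisfies the hypotheses of Lemma 4.

Where the rule has changed, the new error is at most $2|Z|$ and the old error exceeds $R-|Z|$. The risk therefore rises by at most $4\mathbb E[Z^2;|Z|>R/3]$, which is below $\epsilon$ for large $R$.

Output the Max-Ent model with multipliers $T^{-1}(q(Y))$. By (7), $\|q(Y)-\theta\|_\infty=o_P(\sqrt n)$. Lemma 4 and (6) give $\operatorname{Err}\le r(M,K)+2\epsilon+o_P(1)$. ∎

## B Extremal Gaussian Mixtures

Here $M\to\infty$, $L$ is given by (2), and $|A|$ denotes Lebesgue measure. We have $K/L^2\to k:=\kappa/(2\pi^2)$. Define

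$$\mathcal E(\psi)=4\int_0^1\psi'^2-\frac1{12k^2}\Big(\int_0^1\psi^{2/3}\Big)^3.$$

Theorem 2 is equivalent to

$$L^2\inf_{\nu\in\mathcal P_M}(I-D_K)\to\inf_{\psi\text{ admissible}}\mathcal E(\psi).\tag{8}$$

By Hölder's inequality, $\int\psi^{2/3}\le1$ for every admissible $\psi$.

### Initial Step: Smooth Mixtures Cannot Be Too Wide

**Lemma 5.** *Fix $0<\epsilon<1/10$. For large $M$, every $\nu\in\mathcal P_M$ with $I(\nu)\le M^{-2+\epsilon}$ satisfies*

$$\big|\{f>M^{-1-\epsilon}\}\big|\le(1+5\epsilon)L.$$

*Proof.* Tile $\mathbb R$ by intervals $Q$ of length $d=M^{\epsilon/2}$, and let $3Q$ be the concentric interval of length $3d$. Call $Q$ *bad* if

$$\int_{3Q}\big((\sqrt f)'\big)^2>M^{-3+2\epsilon}.$$

Since $\int((\sqrt f)')^2=I/4$, there are at most $M^{1-\epsilon}$ bad tiles. Their total length is $o(L)$.

Let $Q$ be a tile that is not bad and contains a point where $f=c>M^{-1-\epsilon}$. By Cauchy–Schwarz, $|\sqrt{f/c}-1|\le\sqrt3\,M^{-1+7\epsilon/4}$ on $3Q$. For large $M$, therefore,

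$$|f/c-1|\le M^{-1+2\epsilon}\ \text{ on }3Q,\qquad|f/c-1|\le M^2\ \text{ on }\mathbb R.\tag{9}$$

We show that every point of $Q$ is close to an atom. Put $a=(1+\epsilon)\pi$. Choose a real even Schwartz function $v_0$ whose Fourier transform is supported in $(-1/2,1/2)$, with

$$\int x^2v_0^2<a^2\int v_0^2.$$

This is possible by Plancherel's theorem, because the first Dirichlet eigenvalue of a unit interval is $\pi^2$.

Set $u_0=(a^2-x^2)v_0^2$. This function has a positive integral $c_\epsilon$, is nonpositive for $|x|\ge a$, and has Fourier transform supported in $[-1,1]$. Let

$$\Omega^2=2(1-3\epsilon)\log M,\qquad u(x)=u_0(\Omega x),\qquad\hat u_*(\xi)=e^{\xi^2/2}\hat u(\xi).$$

Then $u=u_**\varphi$ and $\int u_*=c_\epsilon/\Omega$. For each integer $j\ge0$, integrating by parts in the inverse Fourier transform gives

$$|u_*(x)|\le C_{j,\epsilon}\,\Omega^jM^{1-3\epsilon}(1+|x|)^{-j}.$$

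Fix $j>1+8/\epsilon$. For every $y\in Q$, (9) gives

$$\frac1c\int u(x-y)\,\nu(dx)=\int u_*(x-y)\frac{f(x)}c\,dx\ge\frac{c_\epsilon}\Omega-C\Omega^2M^{-\epsilon}-C\Omega^jM^3d^{1-j}.$$

The right side is positive for large $M$. Hence $\nu$ has an atom within $a/\Omega$ of $y$.

All such tiles thus lie in a union of at most $M$ intervals, of total length at most $2aM/\Omega=(1+\epsilon)(1-3\epsilon)^{-1/2}L$. Adding the bad tiles proves the lemma. ∎

### Intermediate Step: The Cost of Quantization

Let $A$ be the union of the cells $[j,j+1)$ that meet the $12\sqrt{\log M}$-neighborhood of $\operatorname{supp}\nu$. Then $|A|=O(M\sqrt{\log M})$ and $\mathbb P(U\notin A)=o(1)$.

**Lemma 6.** *Uniformly over $\nu\in\mathcal P_M$ and $K\ge M^{3/2}$,*

$$D_K\le\frac{CM^2\log M}{K^2}+M^{-4}.$$

*If also $I\le1/M$, then*

$$D_K\le\frac{1+o(1)}{12K^2}\Big(\int_Af^{1/3}+o(L^{2/3})\Big)^3+M^{-4}.$$

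*Proof.* Let $p_j=\mathbb P(\delta(U)\in[j,j+1))$, and let $\Sigma$ be the sum of $p_j^{1/3}$ over the cells of $A$. Put $K'=K-M-3|A|=(1-o(1))K$.

Build a codebook from the atoms of $\nu$ and the endpoints of the cells of $A$. In cell $j$, add $k_j=\lceil K'p_j^{1/3}/\Sigma\rceil$ points with spacing $1/k_j$ and a uniform random shift. The codebook has at most $K$ points. Every point of a cell with $p_j>0$ has expected squared distance at most $1/(12k_j^2)$ from it.

Since $\delta(U)-\Theta=Z-\mathbb E[Z\mid U]$, convexity gives $\mathbb Ee^{(\delta(U)-\Theta)^2/16}\le\sqrt2$. The event $\delta(U)\notin A$ therefore contributes at most $M^{-4}$ for large $M$. Thus

$$D_K\le\frac{\Sigma^3}{12K'^2}+M^{-4}.$$

Hölder's inequality gives $\Sigma^3\le|A|^2$, which proves the first claim.

For the second, let $p$ be the density equal to $p_j$ on $[j,j+1)$. For $b>0$, we have $\mathbb P(\operatorname{dist}(U,\mathbb Z)\le b)\le Cb$ and $\mathbb P(|\delta(U)-U|>b)\le I/b^2$. Taking $b=I^{1/3}$ and using $\|f'\|_1\le\sqrt I$, we obtain

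$$\|p-f\|_1\le2\,\mathbb P\big(\lfloor\delta(U)\rfloor\ne\lfloor U\rfloor\big)+\|f'\|_1\le CI^{1/3}.$$

Consequently,

$$\Sigma=\int_Ap^{1/3}\le\int_Af^{1/3}+C|A|^{2/3}I^{1/9},$$

and the last term is $o(L^{2/3})$. ∎

### Final Step: Proof of Theorem 2

**Lower bound in (8).** Fix $0<\epsilon<1/10$. If $I>M^{-2+\epsilon}$, the first part of Lemma 6 shows that $L^2(I-D_K)\to\infty$ uniformly. So assume $I\le M^{-2+\epsilon}$, and put

$$t=M^{-1-\epsilon},\qquad b=(\sqrt f-\sqrt t)_+.$$

We have $0\le f-b^2\le2\sqrt{tf}$ and $f^{1/3}\le b^{2/3}+t^{1/3}$. Together with the bounds on $A$, these give

$$4\int b'^2\le I,\qquad1-o(1)\le\int b^2\le1,\qquad\int_Af^{1/3}\le\int b^{2/3}+o(L^{2/3}).$$

The function $f$ is analytic and vanishes at infinity, so $\{b>0\}$ is a finite union of bounded intervals. By Lemma 5, their total length is at most $L'=(1+5\epsilon)L$.

Place these intervals end to end in $(0,L')$, rescale to $(0,1)$, and normalize in $L^2$. This turns $b$ into an admissible $\psi$ with

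$$\int b'^2=\frac{1-o(1)}{L'^2}\int\psi'^2,\qquad\Big(\int b^{2/3}\Big)^3\le L'^2\Big(\int\psi^{2/3}\Big)^3.$$

The second part of Lemma 6 and the bound $\int\psi^{2/3}\le1$ now give

$$L^2(I-D_K)\ge\frac{1-o(1)}{(1+5\epsilon)^2}\,\mathcal E(\psi)-O_k(\epsilon)-o(1).$$

Let $M\to\infty$ and then $\epsilon\to0$.

**Upper bound in (8).** By density in $H^1$, it suffices to consider admissible $\psi\in C^2[0,1]$ with $\psi(x)\ge cx(1-x)$ for some $c>0$. Fix $\epsilon>0$, and put

$$\omega^2=2(1+\epsilon)\log M,\qquad h=2\pi/\omega,\qquad\ell=Mh=L/\sqrt{1+\epsilon}.$$

Let $p(y)=\psi(y/\ell)^2/\ell$, extended by zero. Then $p'$ is Lipschitz, and $|p^{(i)}|\le C\ell^{-1-i}$ almost everywhere for $i\le2$. Let $\nu$ give mass $hp(jh)/c_M$ to the point $jh$, for $0<j<M$. The normalizer $c_M$ is a Riemann sum and tends to 1.

Put $\beta=\omega^3e^{-\omega^2/2}=o(1/M)$. Let $G(x)$ be $\varphi^{(i)}(x)$ or $x\varphi^{(i)}(x)$, with $i\le2$. Poisson summation gives, uniformly in $y$,

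$$\sum_{j\in\mathbb Z}hG(y-jh)=\int G+O(\beta).$$

Expand $p(jh)$ to first order around $y$, with remainder $O(\ell^{-3}(y-jh)^2)$. We obtain

$$c_Mf=p+O(\beta p+\ell^{-3}),\qquad c_Mf'=p'+O(\beta p+\ell^{-3}),\qquad c_Mf''=O(\beta p+\ell^{-3}).\tag{10}$$

On $E=\{p\ge\ell^{-5/2}\}$, this gives $f=(1+o(1))p$. Minkowski's inequality then yields

$$\int_E\frac{f'^2}f\le(1+o(1))\left(\frac2\ell\|\psi'\|_2+O(\beta+\ell^{-5/4})\right)^2.$$

The set $[0,\ell]\setminus E$ lies within $O(\ell^{1/4})$ of the endpoints, and $f=O(\ell^{-5/2})$ off $E$. The mass farther than $\ell^{1/4}$ from $[0,\ell]$ is at most $\mathbb P(|Z|>\ell^{1/4})$. Hence $\mathbb P(U\notin E)=O(\ell^{-9/4})$. By (1), the complement of $E$ contributes $o(\ell^{-2})$ to $I$. Therefore

$$I\le(4+o(1))\,\ell^{-2}\int\psi'^2.\tag{11}$$

This suffices when $k=\infty$. For finite $k$, fix $\alpha\in(0,1/4)$. By (10), $\delta(y)-y\to0$ and $\delta'(y)\to1$ uniformly on $[\alpha\ell,(1-\alpha)\ell]$. So the density of $\delta(U)/\ell$ is at least $(1-o(1))\psi^2$ on $[2\alpha,1-2\alpha]$.

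Zador's theorem [Graf and Luschgy, 2000, Theorem 6.2] states that, for a compactly supported integrable function $G\ge0$,

$$K^2\inf_{|\mathcal C|\le K}\int\operatorname{dist}(x,\mathcal C)^2G(x)\,dx\to\frac1{12}\Big(\int G^{1/3}\Big)^3.$$

Applying it to $G=\psi^2\mathbb 1_{[2\alpha,1-2\alpha]}$ gives

$$D_K\ge\frac{(1-o(1))\,\ell^2}{12K^2}\Big(\int_{2\alpha}^{1-2\alpha}\psi^{2/3}\Big)^3.$$

Combine this with (11), and let $\alpha,\epsilon\to0$. This proves (8). The statement about $\inf I$ is the case $K=\infty$, together with the next lemma. ∎

**Lemma 7.** *$\Gamma(\infty)=2$, and $\Gamma(\kappa)$ has the sign of $\kappa-\pi/4$.*

*Proof.* Wirtinger's inequality $\int\psi'^2\ge\pi^2$ is attained by $\sqrt2\sin\pi x$. This gives $\Gamma(\infty)=2$. For the sign, we use the following inequality, of a classical type [Schmidt, 1940]:

$$\Big(\int_0^1\psi^{2/3}\Big)^3\le\frac3{4\pi^2}\int_0^1\psi'^2,\tag{12}$$

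where equality is attained by an admissible function.

To prove it, define $\psi_0$ on $[0,3\pi/2]$ parametrically by

$$x=\tfrac32(t-\sin t\cos t),\qquad\psi_0=\sin^3t,\qquad0\le t\le\pi.$$

Then $\psi_0'=\cos t$ and $-\psi_0''=\frac13\psi_0^{-1/3}$. Also, $\int\psi_0'^2=3\pi/8$ and $\int\psi_0^{2/3}=9\pi/8$.

For smooth $\psi\ge0$ compactly supported in $(0,3\pi/2)$, integration by parts gives

$$\int\psi'^2-\frac13\int\psi^2\psi_0^{-4/3}=\int\psi_0^2\big((\psi/\psi_0)'\big)^2\ge0.$$

By Hölder's inequality,

$$\Big(\int\psi^{2/3}\Big)^3\le\Big(\int\psi_0^{2/3}\Big)^2\int\psi^2\psi_0^{-4/3}\le3\Big(\frac{9\pi}8\Big)^2\int\psi'^2.$$

This extends to $H_0^1$ by density, and $\psi_0$ gives equality. Rescaling to $(0,1)$ divides the constant by $(3\pi/2)^4$, which proves (12).

The expression defining $\Gamma(\kappa)$ is therefore at least

$$\Big(\frac2{\pi^2}-\frac1{8\kappa^2}\Big)\int\psi'^2,$$

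with equality at the extremal function. The coefficient has the sign of $\kappa-\pi/4$, and $\int\psi'^2\ge\pi^2$. ∎

## C Proof of Theorem 3

### The Lower Bound

Let $J=\lfloor(M-1)/2\rfloor$, and let $\nu(\{j\})\propto e^{-j^2/14}$ on the integers $|j|\le J$. Given $U=y$, the posterior is proportional to

$$\exp\big(-\tfrac47(j-7y/8)^2\big),\qquad|j|\le J.$$

Without the restriction on $j$, Poisson summation shows that its variance is

$$\frac78+\frac{d^2}{dy^2}\log\Big(1+2\sum_{i\ge1}e^{-7\pi^2i^2/4}\cos\frac{7\pi iy}4\Big),$$

which is within $10^{-4}$ of $7/8$. For $|y|\le J$, the truncation points are at least $J/8$ from the center $7y/8$. Truncation therefore changes the variance by $o(1)$, uniformly in such $y$. Hence $|\varsigma'|\le1/4$ on $[-J,J]$ for large $M$.

Let $\varsigma_0$ agree with $\varsigma$ on $[-J,J]$ and be continued as a constant on each side. It is $1/4$-Lipschitz. The remainder $\varsigma_1=\varsigma-\varsigma_0$ satisfies

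$$|\varsigma_1(y)|\le(2J+|y|)\,\mathbb 1[|y|>J].$$

Completing the square gives $f(y)\le Ce^{-y^2/16}$. Thus, for large $M$,

$$4\,\mathbb E\varsigma_1(U)^2\le e^{-M^2/70}.\tag{13}$$

Now fix such an $M$, use the random instance (4), and let $S\to\infty$. Every partition satisfies $\|X-\bar X\|\le\|X\|=O_P(n^{-1/2})$ and $\|\bar X\|_\infty\le\|X\|_\infty=o_P(1)$. By Lemma 2(c), its fit has $\hat\lambda_s=(1+o_P(1))\bar X_s/\sigma^2$, uniformly in $s$. Since $\|m\|\to0$, Lemma 2(b) gives

$$\operatorname{Err}=\|\theta-\bar Y\|^2+o_P(1).$$

Put $V=Y-\bar Y$, so that $\delta(Y)-\bar Y=\varsigma(Y)+V$. The score is Lipschitz, so $\|\varsigma(Y)\|^2\to I(\nu)$. Lemma 3 gives

$$\operatorname{Err}=1+\|V\|^2+2\langle V,\varsigma(Y)\rangle+o_P(1).$$

The vector $V$ sums to zero on each block, so $\langle V,\varsigma_0(\bar Y)\rangle=0$. Consequently,

$$2\langle V,\varsigma(Y)\rangle\ge-\tfrac12\|V\|^2-2\|V\|\,\|\varsigma_1(Y)\|\ge-\tfrac34\|V\|^2-4\|\varsigma_1(Y)\|^2.$$

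Since $\varsigma_1$ is Lipschitz, $\|\varsigma_1(Y)\|^2\to\mathbb E\varsigma_1(U)^2$. By (13),

$$\operatorname{Err}\ge1+\tfrac14\|V\|^2-e^{-M^2/70}-o_P(1).$$

This settles $K=\infty$. For finite $K$, note that $f<0.4$. So $U$ lies farther than $1/(2K)$ from any given $K$-point set with probability at least $0.6$. Since $\operatorname{emp}(Y)$ converges in $W_2$ to the law of $U$, it follows that $\|V\|^2\ge1/(8K^2)-o_P(1)$. ∎

### The Upper Bound

Put $b=\varphi(10M)/M=e^{-O(M^2)}$.

**Lemma 8.** *Every $\nu\in\mathcal P_M$ admits a unit interval $Q$ on which $f\ge b$ and $\delta'\le1/4$. Let $q(y)=\mathbb E[U\mid U\in Q]$ for $y\in Q$, and $q(y)=y$ otherwise. Then $\mathbb E(\Theta-q(U))^2\le1-b/24$.*

*Proof.* Let $\theta_0$ be a heaviest atom. Then $f\ge b$ on $[\theta_0,\theta_0+10M]$.

The lower median of the posterior is nondecreasing in $y$ and takes at most $M$ values. It is therefore equal to a constant $\theta_*$ on some closed subinterval of length 9. Let $Q$ be the middle unit interval of this subinterval.

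Fix $y\in Q$ and put $d=\Theta-\theta_*$. The posterior at $y+4$ is the posterior at $y$ tilted by $e^{4d}$, and $\theta_*$ is a median of it. Writing $\mathbb E_y$ for the posterior expectation at $y$, we get

$$\mathbb E_y[e^{4d};d>0]\le\mathbb E_y[e^{4d};d\le0]\le1.$$

The same argument at $y-4$ gives $\mathbb E_y[e^{-4d};d<0]\le1$. Since $8d^2\le e^{4|d|}$, we obtain $\delta'(y)\le\mathbb E_yd^2\le1/4$.

Now put $V=U-q(U)$. This variable is centered and vanishes off $Q$, while $\varsigma'\le-3/4$ on $Q$. Therefore

$$\mathbb E(\Theta-q(U))^2=1+\mathbb EV^2+2\,\mathbb E[V\varsigma(U)]\le1-\tfrac12\mathbb EV^2.$$

Finally, $f\ge b$ on $Q$ gives $\mathbb EV^2\ge b/12$. ∎

Use $T,\theta,Y$ and $\hat\nu$ from the final step of Appendix A. Apply Lemma 8 to $\hat\nu$, obtaining $Q$ and $q$. Lemma 4 gives

$$\|\theta-q(Y)\|\le1-b/48+o_P(1).\tag{14}$$

It remains to approximate $q(Y)$ by an actual Max-Ent fit.

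**The partition.** Fix $\epsilon\in(0,1)$. Keep $Q$ as one cell. Divide its complement according to the nearest atom of $\hat\nu$. Further divide the parts within $1/\epsilon$ of that atom into intervals of length at most $\epsilon$. This gives $O(M/\epsilon^2)$ intervals. Two states share a block when their values $Y_s$ lie in the same interval.

Let $\|\cdot\|_{\rm out}$ denote the normalized norm restricted to the states with $Y_s\notin Q$. Approximate $Y_s$ by a fixed point of its interval when that interval is short, and by the nearest atom otherwise. This approximation is block-constant.

In the $W_2$ coupling of Lemma 4, the distance to the nearest atom is at most $|Z|$ plus a term that is $o_P(1)$ in $L^2$. Also, $\mathbb E[Z^2;|Z|>1/(2\epsilon)]\le12\epsilon^2$. Since block averaging is an orthogonal projection,

$$\|Y-\bar Y\|_{\rm out}\le C\epsilon+o_P(1).\tag{15}$$

On the block corresponding to $Q$, we have $\bar Y=q(Y)+o_P(1)$. This follows from the same coupling, because $\hat\nu*\varphi$ has density at most 1 and gives $Q$ mass at least $b$.

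**The fit.** Write $Y=H(X)$, where $H(x)=T(\chi(\tilde zx))$. With probability tending to one, all the $X_s$ lie in a fixed compact interval on which

$$c\sqrt n\le H'\le C\sqrt n,\qquad|H''|\le C\sqrt n,$$

with constants depending only on $B$. A variance is half the mean squared pairwise difference. So the within-block variances of $Y$ and $\sqrt nX$ are comparable, and in particular $\|X-\bar X\|=O_P(n^{-1/2})$.

By Lemma 2(c), the fit $\hat\lambda$ on this partition satisfies

$$t:=T(\hat\lambda)=H(\bar X)+o_P(1)$$

uniformly in $s$. Off $Q$, (15) gives $\|t-Y\|_{\rm out}\le C\epsilon+o_P(1)$. On the block corresponding to $Q$, the values $X_s$ have diameter $O(n^{-1/2})$, so Taylor's theorem gives $H(\bar X)=\bar Y+O(n^{-1/2})$. Together,

$$\|t-q(Y)\|\le C_1\epsilon+o_P(1),$$

where $C_1\ge1$ depends only on $B$.

By (7), the values $Y_s$ in each block have diameter at most $2\Delta+1$. Since $H(\bar X)$ lies within their range, $\|t-\theta\|_\infty=o_P(\sqrt n)$.

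Take $\epsilon=b/(100C_1)$. Then (6) and (14) give

$$\operatorname{Err}\le\Big(1-\frac b{48}+\frac b{100}\Big)^2+o_P(1)\le1-\frac b{100}+o_P(1).$$

The partition has $O(M/\epsilon^2)=e^{O(M^2)}$ blocks, which proves the upper bound. Finally, by the lower bound, $\rho_{\rm mm}(M,K)\le1$ requires $K\ge e^{M^2/140}/\sqrt{32}$. The break-even size is therefore $e^{\Theta(M^2)}$. ∎
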